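# On Semi-Deterministic Broadcast Interference Channels with Very Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the discrete memoryless broadcast interference channel (DM-BIC) of Liu and Erkip, a point-to-point link disturbs one of two broadcast receivers. We ask whether the interferer may as well use a random codebook when the interference is very strong. We assume throughout that the undisturbed broadcast output is deterministic. The Liu–Erkip region $\mathcal R$ then contains two thirds of the capacity region, and equals it if the point-to-point link is noiseless. If that link has erasures, the answer can be negative even when the disturbed receiver observes the interference exactly. For a family of finite field channels, an algebraic-geometry code achieves the point-to-point capacity and also lets the broadcast transmitter align its own signals. It follows that the constant $2/3$ is best possible, for $\mathcal R$ and for each of its $k$-letter extensions. For the simplest channels of the family, with the point-to-point link at capacity, we determine the broadcast trade-off within 7 bits. There, all $k$-letter extensions fall short by an amount that is independent of $k$ and unbounded in the field size.

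## I. Introduction

In a two-user interference channel, very strong interference can be decoded first, and no rate is gained by giving the interfering codebook any structure [3], [4]. Liu and Erkip [1], [2] carried this condition over to the DM-BIC, which models a femto link operating next to one of two macro users. They combined the schemes of Marton [5] and Han and Kobayashi [6] into an achievable region $\mathcal R$. When the interference is very strong and the undisturbed receiver is interference-cognizant less noisy than the other, they found that superposition coding with a random interfering codebook is optimal.

We ask whether a random interfering codebook remains optimal when the broadcast receivers are not ordered. To separate this question from the general broadcast problem, we take the undisturbed output to be a function of the broadcast input. Marton's scheme is optimal for such semi-deterministic broadcast channels [5], [7], so both components of the network are solved.

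Under these two assumptions, very strong interference and one deterministic output, we show that $\mathcal R$ is optimal whenever one of the three rates is zero. It is optimal everywhere if the point-to-point link is noiseless. With a noisy link it can fail as badly as the first fact allows. There are channels whose capacity region is nearly the full box of single-user capacities, while $\mathcal R$ does little more than serve two users at a time. The gain comes from the interferer's code, whose algebraic structure compensates the broadcast transmitter for not knowing the interfering codeword.

The region $\mathcal R$ is already known to be suboptimal for general DM-BICs, because the Han–Kobayashi region [8] and Marton's region [9] are suboptimal. Those failures involve only two active users and cannot occur in our class. Coset codes improve on random codes in three-receiver broadcast channels by letting a receiver decode a sum of interfering codewords [10]. In our examples the receiver is given the interferer's entire codeword, and its structure still matters.

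Our scheme builds on blind interference alignment [11], [12], its connection to private information retrieval [13], and star products of codes [14]. In those works the pattern of coefficients comes from channel coherence or is designed for alignment or privacy. Here it must also be a capacity-achieving code for a noisy link over a fixed alphabet. With i.i.d. interference, our channel resembles the finite field broadcast model of Yao and Jafar [15]. Our converse bounds are of the aligned image set type introduced by Davoodi and Jafar [16], with coded rather than independent coefficients.

Section II gives the model, and Section III the results that hold for the whole class. Section IV introduces the finite field channels and bounds the extensions of $\mathcal R$. Section V approximates their capacity regions, and Section VI concludes.

*Notation*: Logarithms are binary, $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $X_B=(X_i)_{i\in B}$. The coordinatewise product of vectors is written $*$.

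## II. Channel Model

A DM-BIC has finite alphabets and transition law $P(y_1|x_1)P(y_2|x_1,x_2)P(y_3|x_2)$. The messages $W_1,W_2,W_3$ are independent and uniform. Transmitter 1 maps $(W_1,W_2)$ to $X_1^n$, transmitter 2 maps $W_3$ to $X_2^n$, and receiver $j$ estimates $W_j$ from $Y_j^n$. The capacity region $\mathcal C$ is the closure of the rate triples achievable with vanishing average error probability.

**Definition 1.** A DM-BIC is *semi-deterministic* if $Y_1$ is a function of $X_1$. As in [1], it has *very strong interference* if $I(X_2;Y_2)\ge I(X_2;Y_3)$ whenever $X_1$ and $X_2$ are independent.

**Definition 2.** Consider a law $P_QP_{U_1V_1V_2|Q}P_{U_2X_2|Q}$, with $X_1$ a function of $(U_1,V_1,V_2)$. Put $J=I(V_1;V_2|U_1,Q)$ and $K=I(X_2;Y_3|U_2,Q)$. The region $\mathcal R$ is the closure of the nonnegative triples that satisfy, for some such choice,

$$
\begin{aligned}
R_1&\le I(V_1;Y_1|Q)\\
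R_2&\le I(V_2;Y_2|U_2,Q)\\
R_3&\le I(X_2;Y_3|Q)\\
R_1+R_2&\le I(V_1;Y_1|U_1,Q)+I(V_2;Y_2|U_2,Q)-J\\
R_1+R_2&\le I(V_1;Y_1|Q)+I(V_2;Y_2|U_1,U_2,Q)-J\\
R_2+R_3&\le I(V_2,U_2;Y_2|Q)+K\\
R_1+R_2+R_3&\le I(V_1;Y_1|U_1,Q)+I(V_2,U_2;Y_2|Q)+K-J\\
R_1+R_2+R_3&\le I(V_1;Y_1|Q)+I(V_2,U_2;Y_2|U_1,Q)+K-J .
\end{aligned}
$$

The *$k$-letter extension* $\mathcal R^{(k)}$ is $1/k$ times this region, evaluated with $k$ channel uses regarded as one.

By [2, Theorem 1], $\mathcal R\subseteq\mathcal C$. Taking $k$ independent copies of all variables shows that $\mathcal R\subseteq\mathcal R^{(k)}$.

## III. Rate Regions for a General Semi-Deterministic DM-BIC

We first simplify $\mathcal R$. Let $\mathcal G$ be the closure of the nonnegative triples satisfying

$$
\begin{aligned}
R_1&\le H(Y_1|Q)\\
R_2&\le I(V;Y_2|X_2,Q)\\
R_1+R_2&\le H(Y_1|V,Q)+I(V;Y_2|X_2,Q)\\
R_3&\le I(X_2;Y_3|Q)
\end{aligned}\tag{1}
$$

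for some $P_QP_{VX_1|Q}P_{X_2|Q}$. The variable $Q$ makes $\mathcal G$ convex.

**Lemma 1.** *For a semi-deterministic DM-BIC, $\mathcal R\subseteq\mathcal G$. Equality holds under very strong interference.*

*Proof:* For the inclusion take $V=V_2$. The factorization gives $I(V_2;Y_2|U_2,Q)\le I(V_2;Y_2|X_2,Q)$, and

$$I(V_1;Y_1|U_1,Q)-J\le I(V_1;Y_1|V_2,U_1,Q)\le H(Y_1|V_2,Q).$$

Conversely, fix a law in (1). By the functional representation lemma [17], we may write $X_1$ as a function of $(Q,V,Y_1,\Xi)$, with $\Xi$ independent of $(Q,V,Y_1,X_2)$. Take $U_1$ constant, $V_1=Y_1$, $V_2=(Q,V,\Xi)$ and $U_2=X_2$. Then $J=I(Y_1;V|Q)$ and $K=0$, so (1) implies the first five constraints of $\mathcal R$. The last three follow by adding $R_3\le I(X_2;Y_3|Q)\le I(X_2;Y_2|Q)$. ∎

The next lemma is the Csiszár sum identity, conditioned on the interference.

**Lemma 2.** *In a semi-deterministic DM-BIC, let $(W,X_1^n)$ be independent of $X_2^n$. Put $Q_i=X_2^{i-1}$ and $V_i=(W,Y_2^{i-1},Y_{1,i+1}^n)$. Then $(V_i,X_{1i})$ and $X_{2i}$ are independent given $Q_i$, and*

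$$H(Y_1^n|W)-H(Y_2^n|W,X_2^n)=\sum_{i=1}^n\big[H(Y_{1i}|V_i,Q_i)-H(Y_{2i}|V_i,X_{2i},Q_i)\big].$$

*Proof:* Let $e_i=H(Y_2^i,Y_{1,i+1}^n|W,X_2^n)$. The left side is $e_0-e_n$, and

$$e_{i-1}-e_i=H(Y_{1i}|V_i,X_2^n)-H(Y_{2i}|V_i,X_2^n).$$

The law of $(V_i,X_{1i})$ given $X_2^n$ depends only on $X_2^{i-1}$, and that of $(V_i,Y_{2i})$ depends only on $X_2^i$. Both claims follow. ∎

**Theorem 1.** *Consider a semi-deterministic DM-BIC with very strong interference.*

*(a) If $(R_1,R_2,R_3)\in\mathcal C$, then $(R_1,R_2,0)$, $(R_1,0,R_3)$ and $(0,R_2,R_3)$ belong to $\mathcal R$. In particular, $\frac23\mathcal C\subseteq\mathcal R$.*

*(b) If $Y_3=X_2$, then $\mathcal C=\mathcal R=\mathcal G$.*

*Proof:* See App. A, which adapts the converse of [5], [7]. ∎

## IV. A Class of Finite Field Channels

Let $p$ be the square of a prime power, let $r\ge m\ge1$ be integers, and put $q=p^r$. Let $\mathcal F$ be the set of polynomials

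$$f(s)=a_0+a_1s+a_2s^p+\dots+a_ms^{p^{m-1}},\qquad a_j=a_j(f)\in\mathbb F_q .$$

Apart from the constant term, these are the linearized polynomials used in rank-metric codes [18]. Each $f$ is an $\mathbb F_p$-affine map, and two distinct members of $\mathcal F$ agree at no more than $p^{m-1}$ points.

**Definition 3.** Let $0<\varepsilon<1$ and $\varepsilon\le\gamma\le1$. The *finite field BIC* has inputs $X_1=(T,F)\in\{0,\dots,m\}\times\mathcal F$ and $X_2=S\in\mathbb F_q$. With $Z=F(S)$, its outputs are

$$
Y_1=a_T(F),\qquad
Y_2=\begin{cases}(S,Z)&\text{w.p. }\gamma\\(S,\mathsf e)&\text{otherwise,}\end{cases}\qquad
Y_3=\begin{cases}S&\text{w.p. }\varepsilon\\\mathsf e&\text{otherwise,}\end{cases}
$$

where $\mathsf e$ is an erasure symbol and the erasures are independent.

This channel is semi-deterministic. Its interference is very strong because $Y_2$ contains $X_2$. With $L=\log q$, the single-user capacities are $C_1=L$, $C_2=\gamma L$ and $C_3=\varepsilon L$. We will use the constants

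$$c=\log(m+1+p^{m-1}),\qquad \theta=\frac{1+m\varepsilon}{m+1},\qquad \eta=\frac{2}{\sqrt p-1},$$

none of which depends on $r$.

We call the case $m=r=\gamma=1$ the *basic channel*. In it, receiver 1 gets $a_0$ or $a_1$, as transmitter 1 chooses, and receiver 2 gets $(S,\,a_0+a_1S)$. Its constants are $c=\log3$ and $\theta=(1+\varepsilon)/2$.

Let $(W,X_1^n)$ be independent of $S^n$. For $B\subseteq[n]$ define

$$D(B)=|B|L-H(S_B),\qquad h(B)=H(Z_B|W,S^n)=H(Z_B|W,S_B).$$

Both functions are nonnegative and nondecreasing in $B$. Let $B_\tau$ be a random set that contains each index independently with probability $\tau$. In expectations over $B_\tau$, entropies are evaluated for a fixed set and then averaged. The erasure structure gives

$$I(S^n;Y_3^n)=n\varepsilon L-\mathsf E\,D(B_\varepsilon),\tag{2}$$

$$I(W;Y_2^n|S^n)\le n\gamma L-\mathsf E\,h(B_\gamma).\tag{3}$$

Since $H(Y_{1,B}|W)\ge\sum_{i\in B}H(Y_{1i}|W,Y_1^{i-1})$, we also have

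$$\mathsf E\,H(Y_{1,B_\tau}|W)\ge\tau H(Y_1^n|W).\tag{4}$$

The next lemma says that information sent to receiver 1 occupies about as much room at receiver 2, unless the interference is redundant.

**Lemma 3.** *In a finite field BIC, if $(W,X_1^n)$ is independent of $S^n$, then every $B\subseteq[n]$ satisfies*

$$h(B)\ge H(Y_{1,B}|W)-D(B)-c|B|.$$

*Proof:* See App. B. ∎

**Theorem 2.** *For a finite field BIC and any $k\ge1$, every point of $\mathcal R^{(k)}$ satisfies*

$$\gamma R_1+R_2\le\gamma(L+c)+\varepsilon^{-k}(C_3-R_3),\tag{5}$$

$$\mu\Big(\frac{R_1}{C_1}+\frac{R_3}{C_3}\Big)+\frac{R_2}{C_2}\le1+\mu\Big(1+\frac cL\Big),\tag{6}$$

*where $\mu=(1-\gamma)^{k-1}$ and $0^0=1$.*

*Proof:* See App. C. ∎

**Remark 1.** At $R_3=C_3$, bound (5) does not depend on $k$. The reason is that only the uniform law on $\mathbb F_q^k$ gives $I(S^k;Y_3^k)=kC_3$. A capacity-achieving codeword, by contrast, has entropy only about $\varepsilon L$ per symbol. The next section puts this redundancy to use.

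## V. Approximate Capacity Regions of the Finite Field Channels

The idea is easiest to see on the basic channel. Suppose $S^n$ lies in a Reed–Solomon code of rate $\varepsilon$. Take the sequences of coefficients $a_1$ and $a_0$ from Reed–Solomon codes of rates $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$ on the same evaluation points. Together they carry $n$ symbols to receiver 1. Whichever interfering codeword is sent, $a_0+a_1*S^n$ stays in the code of rate $(1+\varepsilon)/2$. The remaining dimensions are free for receiver 2.

Reed–Solomon codes over a fixed field have bounded length, so they do not reach $C_3$. We replace them by the following codes.

**Lemma 4.** *Fix $p,m,\varepsilon$ as in Section IV. Along a sequence $n\to\infty$, there are linear codes $\mathcal S,\mathcal A_0,\mathcal A_1\subseteq\mathbb F_p^n$ and a partition $\Pi_0,\dots,\Pi_m$ of $[n]$ such that:*

1. *$u*s\in\mathcal A_0$ for all $u\in\mathcal A_1$ and $s\in\mathcal S$;*
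2. *the projection of $\mathcal A_0$ on $\Pi_0$, and that of $\mathcal A_1$ on each of $\Pi_1,\dots,\Pi_m$, is surjective;*
3. *$\dim\mathcal A_0\le(\theta+\eta+o(1))n$;*
4. *the projection of $\mathcal S$ on $B_\varepsilon$ has expected dimension at least $(\varepsilon-o(1))n$.*

*Proof:* See App. D. ∎

**Theorem 3.** *For a finite field BIC, $\big(C_1,\ [\gamma-\theta-\eta]^+L,\ C_3\big)\in\mathcal C$.*

*Proof:* Replace the codes of Lemma 4 by their $\mathbb F_q$-spans. This preserves properties 1–4. Since $\mathcal S$ has a basis with entries in $\mathbb F_p$, it is closed under coordinatewise $p$-th powers.

Choose three independent words. The word $S^n$ is uniform on $\mathcal S$, $M_1$ is uniform on $\mathbb F_q^n$, and $M_2$ is uniform on the vectors of $\mathbb F_q^n$ that vanish on $\Pi_0$.

By property 2, we can select $u_0\in\mathcal A_0$ and $u_1,\dots,u_m\in\mathcal A_1$ so that $u_j$ agrees with $M_1$ on $\Pi_j$ and depends only on $M_{1,\Pi_j}$. Transmitter 1 uses $u_0+M_2$ as its sequence of coefficients $a_0$, and $u_j$ as its sequence of coefficients $a_j$ for $j\ge1$. It sets $T_i=j$ for $i\in\Pi_j$.

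Then $Y_1^n=M_1$, so $I(M_1;Y_1^n)=nL$. Property 4 gives $I(S^n;Y_3^n)\ge(\varepsilon-o(1))nL$. With powers taken coordinatewise, property 1 gives

$$Z^n=M_2+u_0+\sum_{j=1}^m u_j*(S^n)^{p^{j-1}}\ \in\ M_2+\mathcal A_0 .$$

Hence $H(Z_B|M_2,S^n)\le L\dim\mathcal A_0$ for every $B$.

Next fix $S^n$ and the part of $M_1$ outside $\Pi_0$. On $\Pi_0$, the word $Z^n$ is a translate of $M_{1,\Pi_0}$. Once that is fixed too, the rest of $Z^n$ is a translate of the free part of $M_2$. So $Z^n$ is uniform on $\mathbb F_q^n$ given $S^n$. Since $Y_2^n$ contains $S^n$,

$$I(M_2;Y_2^n)=I(M_2;Y_2^n|S^n)\ge(\gamma n-\dim\mathcal A_0)L\ge(\gamma-\theta-\eta-o(1))nL .$$

Regard these $n$ uses as one use of a channel with inputs $M_1,M_2,S^n$. Three independent random outer codes, with single-user decoding, achieve the three mutual informations above. Divide by $n$ and let $n\to\infty$. ∎

**Theorem 4.** *For a finite field BIC, every point of $\mathcal C$ satisfies*

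$$0\le R_j\le C_j\quad(j=1,2,3),\qquad \varepsilon R_1+R_2+R_3\le(\gamma+\varepsilon)L+\varepsilon c.\tag{7}$$

*Conversely, (7) implies $(R_1,[R_2-\Delta]^+,R_3)\in\mathcal C$, where*

$$\Delta=\Big(\frac{1-\varepsilon}{m+1}+\eta\Big)L+\varepsilon c .$$

*Proof:* Take $W=W_2$. By Fano's inequality, (2) and (3), the following hold up to $o(n)$:

$$nR_1\le H(Y_1^n|W_2),\quad nR_2\le n\gamma L-\mathsf E\,h(B_\gamma),\quad nR_3\le n\varepsilon L-\mathsf E\,D(B_\varepsilon).\tag{8}$$

Since $\gamma\ge\varepsilon$, Lemma 3 and (4) give

$$\mathsf E\,h(B_\gamma)\ge\mathsf E\,h(B_\varepsilon)\ge\varepsilon H(Y_1^n|W_2)-\mathsf E\,D(B_\varepsilon)-\varepsilon cn .$$

Together with (8), this proves (7).

For the other direction, $(C_1,C_2,0)$ is achieved with $S=0$ and $T=1$, and $(0,C_2,C_3)$ with constant polynomials. Put $x=R_1/C_1$ and $\alpha=[x+R_3/C_3-1]^+$. Use these two points and the point of Theorem 3 for the time fractions $x-\alpha$, $1-x$ and $\alpha$, respectively. Users 1 and 3 get at least $R_1$ and $R_3$, and user 2 gets at least $(\gamma-\alpha(\theta+\eta))L$. On the other hand, (7) implies $R_2\le(\gamma-\alpha\varepsilon)L+\varepsilon c$. The difference is at most $\Delta$, because $\theta-\varepsilon=(1-\varepsilon)/(m+1)$. ∎

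The relative gap $\Delta/L$ can be made arbitrarily small by taking $m$ and $p$ large, and then $r$ large. When $\gamma=1$ and $R_3=C_3$, a finer converse shows that the coefficient $\theta$ is the right one for every $m$.

**Theorem 5.** *Consider a finite field BIC with $\gamma=1$. For $0\le R_1\le L$, let $R_2^*(R_1)$ be the largest $R_2$ with $(R_1,R_2,C_3)\in\mathcal C$. Then*

$$L-\theta R_1-\eta L\ \le\ R_2^*(R_1)\ \le\ L-\theta R_1+c+1 .$$

*For the basic channel, the two bounds differ by less than 7 bits for every square prime power $q$.*

*Proof:* The lower bound follows by time-sharing between $(0,C_2,C_3)$ and the point of Theorem 3. The upper bound is proved in App. E. For the basic channel, $c+1=\log6<3$ and $\eta L=4\log\sqrt q/(\sqrt q-1)\le4$. ∎

Comparing Theorems 2 and 3 answers the question of Section I.

**Corollary 1.** *On the basic channel, at $(R_1,R_3)=(C_1,C_3)$, the capacity region allows*

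$$R_2=\Big[\frac{1-\varepsilon}{2}\log q-4\Big]^+,$$

*whereas every $\mathcal R^{(k)}$ requires $R_2\le\log3$. Hence, for each $\varepsilon\in(0,1)$ and all sufficiently large square prime powers $q$, the union $\bigcup_k\mathcal R^{(k)}$ does not contain $\mathcal C$.*

*Proof:* Use Theorem 3 with $\eta L\le4$, and (5). ∎

For example, take $q=2^{16}$ and $\varepsilon=1/2$. Theorem 3 achieves $(16,\,3.87,\,8)$, while at $(R_1,R_3)=(16,8)$ every $\mathcal R^{(k)}$ has $R_2<1.59$.

**Remark 2.** Corollary 1 is consistent with limiting multi-letter formulas, which take a closure after the union over $k$. It shows that this closure can add an arbitrarily large number of bits on the face $R_3=C_3$. It also shows that the noiseless link in Theorem 1(b) cannot be replaced by one with a small erasure probability.

**Corollary 2.** *For each $k\ge1$ and $\delta\in(0,1)$ there is a finite field BIC such that $(C_1,(1-\delta)C_2,C_3)\in\mathcal C$, while*

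$$\frac{R_1}{C_1}+\frac{R_2}{C_2}+\frac{R_3}{C_3}\le2+\delta\quad\text{on }\mathcal R^{(k)}.$$

*Consequently, for each $k$, the largest $\beta$ such that $\beta\,\mathcal C\subseteq\mathcal R^{(k)}$ for all semi-deterministic DM-BICs with very strong interference is $2/3$.*

*Proof:* Choose $\gamma\in(0,1)$ with $1/\mu\le1+\delta/2$. Next choose $\varepsilon,m,p$ with $\theta+\eta\le\delta\gamma$, which also ensures $\varepsilon\le\gamma$. Finally choose $r\ge m$ with $c/L\le\delta/2$. Theorem 3 gives the achievable point. Since $\mu\le1$, (6) bounds the displayed sum by $1/\mu+1+c/L\le2+\delta$.

Thus $\beta(3-\delta)\le2+\delta$ for every $\delta$, so $\beta\le2/3$. Theorem 1(a) gives the reverse inequality. ∎

## VI. Conclusion

For semi-deterministic DM-BICs with very strong interference, the Liu–Erkip region is optimal when the point-to-point link is noiseless. Over the whole class it guarantees exactly two thirds of the capacity region. The loss arises because the redundancy that protects the interferer's message can also be used by the broadcast transmitter. For the finite field channels we determined the capacity region up to explicit gaps. We have not found it exactly, nor settled whether a broadcast code tailored to one realization of a random interfering codebook can obtain a similar gain.

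## Appendix A: Proof of Theorem 1

Take a sequence of codes with vanishing error probability and rates tending to $(R_1,R_2,R_3)$. Apply Lemma 2 with $W=W_2$. Fano's inequality and the independence of the messages give, up to $o(n)$,

$$
\begin{aligned}
nR_1&\le\sum_iH(Y_{1i})=\sum_iH(Y_{1i}|Q_i),\\
nR_2&\le I(W_2;Y_2^n|X_2^n)\le\sum_iI(V_i;Y_{2i}|X_2^n)=\sum_iI(V_i;Y_{2i}|X_{2i},Q_i),\\
n(R_1+R_2)&\le H(Y_1^n|W_2)-H(Y_2^n|W_2,X_2^n)+H(Y_2^n|X_2^n)\\
&\le\sum_i\big[H(Y_{1i}|V_i,Q_i)+I(V_i;Y_{2i}|X_{2i},Q_i)\big].
\end{aligned}
$$

The last step uses Lemma 2 and $H(Y_2^n|X_2^n)\le\sum_iH(Y_{2i}|X_{2i},Q_i)$.

Let $\iota$ be an independent uniform index in $[n]$, and set $Q=(\iota,Q_\iota)$, $V=V_\iota$ and $X_j=X_{j\iota}$. By Lemma 2, this law factors as (1) requires. The first three constraints of (1) hold up to $o(1)$, so $(R_1,R_2,0)\in\mathcal G$.

If $Y_3=X_2$, then also $nR_3-o(n)\le H(X_2^n)=nH(X_2|Q)$. This is the fourth constraint, and (b) follows from Lemma 1.

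For the other two points in (a), take $Q=\iota$. Memorylessness gives $R_1\le H(Y_1|Q)$, $R_2\le I(X_1;Y_2|X_2,Q)$ and $R_3\le I(X_2;Y_3|Q)$, up to $o(1)$. A constant $V$ shows that $(R_1,0,R_3)\in\mathcal G$, and $V=X_1$ shows that $(0,R_2,R_3)\in\mathcal G$. The average of the three points is $\frac23(R_1,R_2,R_3)$, which lies in the convex set $\mathcal G=\mathcal R$. ∎

## Appendix B: Proof of Lemma 3

We first show that for one channel use, with $X_1$ and $S$ independent,

$$H(Y_1)-H(Z|S)\le L-H(S)+c.\tag{9}$$

Let $\pi$ be the law of $F$, and put $\rho(f,s)=\Pr\{F(s)=f(s)\}$. Then $H(Z|S)=-\mathsf E\log\rho(F,S)$. Distinct polynomials in $\mathcal F$ agree at no more than $p^{m-1}$ points, so

$$\sum_s\rho(f,s)\le q\,\pi(f)+p^{m-1}.$$

Jensen's inequality over $S$, for each value of $F$, gives

$$H(S)-H(Z|S)=\mathsf E\log\frac{\rho(F,S)}{P_S(S)}\le L+\mathsf E\log\Big(\pi(F)+\frac{p^{m-1}}q\Big).$$

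For $y\in\mathbb F_q$ define

$$w(y)=\sum_{j=0}^m\Pr\{a_j(F)=y\}+\frac{p^{m-1}}q,$$

so that $\sum_yw(y)=2^c$. Since $Y_1$ is one of the coefficients of $F$, we have $\pi(F)+p^{m-1}/q\le w(Y_1)$. Jensen's inequality also gives $\mathsf E\log w(Y_1)\le c-H(Y_1)$. This proves (9).

Now apply Lemma 2 to the positions in $B$, using the unerased outputs $Y_{2i}=(S_i,Z_i)$. Given $(V_i,Q_i)$, the inputs $X_{1i}$ and $S_i$ are independent, and $H(S_i|V_i,Q_i)=H(S_i|Q_i)$. By (9),

$$H(Y_{1,B}|W)-h(B)\le\sum_{i\in B}\big[L-H(S_i|Q_i)+c\big]=D(B)+c|B|.\qquad∎$$

## Appendix C: Proof of Theorem 2

The $k$-fold channel is semi-deterministic. By Lemma 1, it suffices to consider rates for which $k(R_1,R_2,R_3)$ satisfies (1) for that channel. We apply the bounds of Section IV with $n=k$ and $W=V$ for each value of $Q$, and write $D$ and $h$ for their averages over $Q$.

Combine the second and third constraints of (1) with weights $1-\lambda$ and $\lambda\in[0,1]$. By (3),

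$$k(\lambda R_1+R_2)\le\lambda H(Y_1^k|V,Q)+k\gamma L-\mathsf E\,h(B_\gamma).\tag{10}$$

The event $B_\varepsilon=[k]$ has probability $\varepsilon^k$. Hence (2) and the fourth constraint of (1) give $\varepsilon^kD([k])\le k(C_3-R_3)$. Lemma 3, (4) and the monotonicity of $D$ give

$$\mathsf E\,h(B_\gamma)\ge\gamma H(Y_1^k|V,Q)-D([k])-\gamma ck .$$

Substituting in (10) with $\lambda=\gamma$ proves (5).

For (6), keep only the events $B_\gamma=\{i\}$, each of probability $\gamma\mu$. By Lemma 3,

$$
\begin{aligned}
\mathsf E\,h(B_\gamma)&\ge\gamma\mu\sum_{i=1}^k\big[H(Y_{1i}|V,Q)+H(S_i|Q)-L-c\big]\\
&\ge\gamma\mu\big[H(Y_1^k|V,Q)+kR_3/\varepsilon-k(L+c)\big],
\end{aligned}
$$

where we used $kR_3\le I(S^k;Y_3^k|Q)\le\varepsilon\sum_iH(S_i|Q)$. Substitute in (10) with $\lambda=\gamma\mu$ and divide by $k\gamma L$. Both (5) and (6) are preserved under closure. ∎

## Appendix D: Proof of Lemma 4

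We use three known facts about function fields over $\mathbb F_p$. Here $g$ is the genus, $\mathcal L(G)$ is the Riemann–Roch space of a divisor $G$, and $N$ is the number of divisor classes of any given degree.

- **(F1)** Since $p$ is a square, there is a sequence of function fields with $n$ rational places $P_1,\dots,P_n$, for which $g\to\infty$ and $n/g\to\sqrt p-1$ [19].
- **(F2)** We have $\dim\mathcal L(G)\ge\deg G+1-g$, with equality if $\deg G\ge2g-1$. Every divisor class has a representative whose support avoids $P_1,\dots,P_n$. These follow from the Riemann–Roch and weak approximation theorems [20].
- **(F3)** For $0\le d\le g-1$, the number $A_d$ of effective divisors of degree $d$ satisfies [21, Proposition 3.4]
$$\frac{A_d}N\le\frac{g}{p^{g-d-1}(\sqrt p-1)^2}.$$

Choosing a divisor class by counting effective divisors is a standard method; see [21].

For $G$ with support avoiding the $P_i$, let $\mathrm{ev}(G)\subseteq\mathbb F_p^n$ be the code obtained by evaluating $\mathcal L(G)$ at these places. Write $P_B=\sum_{i\in B}P_i$. Evaluation on $B$ has kernel $\mathcal L(G-P_B)$. By (F2), it is surjective whenever $\deg G\ge|B|+2g-1$.

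For large $n$, put

$$\kappa=\lfloor\varepsilon n-n^{2/3}\rfloor,\qquad b=\Big\lceil\frac{n-\kappa}{m+1}\Big\rceil .$$

Choose a partition with $|\Pi_j|=b$ for $j\ge1$. Then $|\Pi_0|=n-mb\le\kappa+b$. Take divisors $G$ and $G'$ avoiding the $P_i$, of degrees $\kappa+g-1$ and $b+2g-1$. Set

$$\mathcal S=\mathrm{ev}(G),\qquad\mathcal A_1=\mathrm{ev}(G'),\qquad\mathcal A_0=\mathrm{ev}(G+G').$$

Property 1 holds because $\mathcal L(G)\mathcal L(G')\subseteq\mathcal L(G+G')$. Property 2 holds because $\deg G'=b+2g-1$ and $\deg(G+G')\ge\kappa+b+2g-1$. Property 3 follows from (F1) and

$$\dim\mathcal A_0\le\kappa+b+2g-1\le\frac{n+m\kappa}{m+1}+2g\le\theta n+2g .$$

These properties hold for any class of $G$. To obtain property 4, draw that class uniformly among those of degree $\kappa+g-1$. Fix $B$ with $|B|\ge\kappa+\sqrt n$. The class of $G-P_B$ is uniform among the classes of some degree $d\le g-1-\sqrt n$. The space $\mathcal L(G-P_B)$ is nonzero only if this class contains an effective divisor. That is impossible for $d<0$, and otherwise has probability at most $A_d/N\le gp^{-\sqrt n}=o(1)$.

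By Chebyshev's inequality, $|B_\varepsilon|\ge\kappa+\sqrt n$ with probability $1-o(1)$. Hence some fixed class of $G$ has $\mathcal L(G-P_{B_\varepsilon})=0$ with probability $1-o(1)$. On this event, the projection of $\mathcal S$ on $B_\varepsilon$ has dimension $\dim\mathcal L(G)\ge\kappa$. ∎

## Appendix E: Proof of the Upper Bound in Theorem 5

Take codes with vanishing error probability and rates tending to $(R_1,R_2,C_3)$, and let $W=W_2$. We will evaluate one broadcast codeword at $m+1$ interfering codewords that agree on almost $\varepsilon n$ positions.

*Step 1: The interference is hard to predict.* Let $\varphi(\tau)=\mathsf E\,D(B_\tau)$. Differentiating this polynomial gives

$$\varphi'(\tau)=\sum_{i=1}^n\mathsf E\big[L-H(S_i|S_{B_\tau\setminus\{i\}})\big],$$

which is nonnegative and nondecreasing in $\tau$. By (8), $\varphi(\varepsilon)=o(n)$. So for fixed $\tau\in(0,\varepsilon)$,

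$$\varphi(\tau)=o(n),\qquad\varphi'(\tau)\le\frac{\varphi(\varepsilon)}{\varepsilon-\tau}=o(n).\tag{11}$$

*Step 2: Copies of the interference.* Fix $B\subseteq[n]$. Draw $S_B$, and then draw $m+1$ conditionally independent copies $\mathbf S=(S^{(0)},\dots,S^{(m)})$ of $S^n$ given $S_B$. All of these are independent of $(W_1,W_2)$. Let $\mathbf Z$ consist of all values $F_i(S_i^{(j)})$.

Each of the $m+1$ words in $\mathbf Z$ has entropy $h([n])$ given $(W,\mathbf S)$, and all of them contain the same $Z_B$. Conditioning on $Z_B$ gives

$$H(\mathbf Z|W,\mathbf S)\le h(B)+(m+1)\big[h([n])-h(B)\big].\tag{12}$$

*Step 3: The copies nearly determine $Y_1^n$ outside $B$.* Call $i\notin B$ *good* if $S_i^{(0)},\dots,S_i^{(m)}$ are affinely independent over $\mathbb F_p$. Two members of $\mathcal F$ that agree at such points agree on their affine span. The span has $p^m>p^{m-1}$ elements, so the two are equal. Thus $(\mathbf S,\mathbf Z)$ determines $F_i$ at each good position.

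For $1\le j\le m$, let $\beta_{ij}$ be the probability that $S_i^{(j)}$ lies in the affine span of $S_i^{(0)},\dots,S_i^{(j-1)}$. This span has at most $p^{m-1}\le2^c$ elements. Conditioning on the indicator of that event gives

$$H(S_i|S_B)=H\big(S_i^{(j)}\big|S_B,S_i^{(0)},\dots,S_i^{(j-1)}\big)\le1+c+(1-\beta_{ij})L .$$

A union bound over $j$ yields

$$L\Pr\{i\text{ is not good}\}\le m\big[L-H(S_i|S_B)+c+1\big].$$

At a good position, $Y_{1i}$ is one of $m+1\le2^c$ known coefficients. At any other position it takes at most $2^L$ values. Therefore

$$H(Y_{1,B^c}|\mathbf Z,W,\mathbf S)\le m\sum_{i\notin B}\big[L-H(S_i|S_B)\big]+(m+1)(c+1)|B^c|.\tag{13}$$

*Step 4: Combining the bounds.* Lemma 3, with $(W,Y_{1,B^c})$ in place of $W$, gives

$$H(Z_B,Y_{1,B^c}|W,\mathbf S)\ge H(Y_1^n|W)-D(B)-c|B|.$$

The left side is at most the sum of the left sides of (12) and (13). Applying Lemma 3 once more to $h(B)$, we obtain

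$$
\begin{aligned}
(m+1)h([n])\ge{}&H(Y_1^n|W)+mH(Y_{1,B}|W)-(m+1)D(B)\\
&-m\sum_{i\notin B}\big[L-H(S_i|S_B)\big]-(m+1)(c+1)n .
\end{aligned}
$$

Average over $B=B_\tau$. The sum over $i\notin B$ has mean $(1-\tau)\varphi'(\tau)$. By (4) and (11),

$$h([n])\ge\frac{1+m\tau}{m+1}H(Y_1^n|W)-(c+1)n-o(n).$$

With $\gamma=1$, (8) now gives

$$R_2+\frac{1+m\tau}{m+1}R_1\le L+c+1 .$$

Letting $\tau\uparrow\varepsilon$ completes the proof. ∎

## References

[1] Y. Liu and E. Erkip, "On a class of discrete memoryless broadcast interference channels," in *Proc. IEEE ISIT*, 2012, arXiv:1206.4498.

[2] Y. Liu and E. Erkip, "Capacity and rate regions of a class of broadcast interference channels," arXiv:1508.00169, 2015.

[3] A. B. Carleial, "A case where interference does not reduce capacity," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[4] M. Costa and A. El Gamal, "The capacity region of the discrete memoryless interference channel with strong interference," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

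[5] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[6] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[7] S. I. Gelfand and M. S. Pinsker, "Capacity of a broadcast channel with one deterministic component," *Probl. Inf. Transm.*, vol. 16, 1980.

[8] C. Nair, L. Xia and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," in *Proc. IEEE ISIT*, 2015.

[9] M. Huang, Yanxiao Liu and Yi Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[10] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[11] S. A. Jafar, "Blind interference alignment," *IEEE J. Sel. Topics Signal Process.*, vol. 6, 2012.

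[12] C. Wang, T. Gou and S. A. Jafar, "Aiming perfectly in the dark: Blind interference alignment through staggered antenna switching," arXiv:1002.2720, 2010.

[13] H. Sun and S. A. Jafar, "Blind interference alignment for private information retrieval," arXiv:1601.07885, 2016.

[14] R. Freij-Hollanti, O. W. Gnilke, C. Hollanti and D. A. Karpuk, "Private information retrieval from coded databases with colluding servers," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[15] Y. Yao and S. A. Jafar, "Can non-signaling assistance increase the degrees of freedom of a wireless network?" arXiv:2503.08597, 2025.

[16] A. G. Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

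[18] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, vol. 21, 1985.

[19] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vlăduţ bound," *Invent. Math.*, vol. 121, 1995.

[20] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.

[21] I. Cascudo, R. Cramer and C. Xing, "Torsion limits and Riemann–Roch systems for function fields and applications," *IEEE Trans. Inf. Theory*, vol. 60, 2014, arXiv:1207.2936.
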